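# A SHORT PROOF FOR QUADRATIC AND CONVEX MINIMAX CLASSIFICATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Abstract*   For two classes with known mean vectors and covariance matrices, Kitahara et al. [6] prove that neither a quadratic function nor a convex set achieves a smaller worst-case misclassification probability than the best linear classifier. Their proof uses the Marshall–Olkin theorem and an exact semidefinite programming representation of Chebyshev bounds. We give a short proof which uses only one explicit distribution, a separating hyperplane, and Markov's inequality. It treats both cases at once, and it shows that a linear classifier is optimal among all measurable nonrandomized classification rules.

**Keywords**: Optimization, minimax classification, Chebyshev bound, separating hyperplane

## 1. Introduction

In classification, the distributions of the classes are often unknown, while their first two moments are available. For this situation, Lanckriet et al. [7] seek a linear classifier whose misclassification probability is smallest in the worst case over all distributions with those moments. This is the Linear Minimax Classification (LMC) problem.

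It is natural to ask whether a nonlinear classifier can do better. Cooke [3] shows that a quadratic one cannot when the covariance matrices are diagonal. Kitahara et al. [6] study the Quadratic Minimax Classification (QMC) and Convex Minimax Classification (CMC) problems for arbitrary positive definite covariance matrices, and they prove that every optimal solution of LMC solves both. For CMC, they combine a projection argument with the theorem of Marshall and Olkin [8] on the worst-case probability of a convex set. They then reduce QMC to CMC. The reduction expresses a worst-case probability as the value of a Semidefinite Programming (SDP) problem, by a theorem of Vandenberghe et al. [9]. It shows that this value is attained, and builds a convex quadratic classifier from an optimal solution.

In this paper, we avoid evaluating the worst-case probability of a nonlinear region at all. Every point is counted as an error for at least one class, and a point close to the mean of a class can carry a large probability in that class. So if some classifier has a small worst-case error, no point is close to both means. In other words, two ellipsoids are disjoint, and a hyperplane between them is an equally good classifier. The only results we quote are the separating hyperplane theorem and Markov's inequality. Since the shape of the classifier plays no role, the proof also covers general Borel sets, a case which [6] leaves aside.

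The ingredients are known. Our two probability estimates, both proved below, are the extreme cases of [8]: the lower bound for a single point, and the upper bound for a half space, which is Cantelli's inequality. The ellipsoids appear in [7], where the dual of LMC is interpreted as enlarging them until they touch. Chernoff [2] and, in the multivariate case, Isii and Taga [5] study general classification rules under the same moment information, but for the prior-weighted average of the two errors. The idea closest to ours is to give both classes a point mass at a common location, which Frigyik and Gupta [4] use to bound the worst-case Bayes error from below in one dimension. What we contribute is the combination of these ideas into a direct proof of the theorems of [6].

Section 2 recalls LMC, QMC, and CMC, and Section 3 places them in one general problem. Section 4 contains the theorems and the whole proof. Section 5 concludes.

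We write $\Re^n$ for the $n$-dimensional Euclidean space, $\|\cdot\|$ for its norm, and $\mathrm{cl}(S)$ for the closure of a set $S$. The symmetric positive definite square root of a positive definite matrix $\Sigma$ is $\Sigma^{1/2}$. The notation $x\sim(\mu,\Sigma)$ means that the random vector $x$ has mean vector $\mu$ and covariance matrix $\Sigma$.

## 2. The Linear, Quadratic, and Convex Minimax Classification Problems

In this section, we recall the problems of [6, 7]. For $i=1,2$, Class $i$ has a given mean vector $\mu_i\in\Re^n$ and a given positive definite covariance matrix $\Sigma_i$.

A function $f$ assigns a sample $x$ to Class 1 if $f(x)<0$ and to Class 2 if $f(x)>0$. A tie is counted as an error for both classes. Thus the worst-case misclassification probability of $f$ is

$$\alpha_f=\max\Big\{\sup_{x\sim(\mu_1,\Sigma_1)}\Pr\{f(x)\ge0\},\ \sup_{x\sim(\mu_2,\Sigma_2)}\Pr\{f(x)\le0\}\Big\}.\tag{1}$$

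Similarly, an open set $S$ assigns its own points to Class 1 and its exterior points to Class 2, with ties on the boundary. This gives

$$\alpha_S=\max\Big\{\sup_{x\sim(\mu_1,\Sigma_1)}\Pr\{x\notin S\},\ \sup_{x\sim(\mu_2,\Sigma_2)}\Pr\{x\in\mathrm{cl}(S)\}\Big\}.\tag{2}$$

DEFINITION 2.1 *(LMC, QMC, CMC) LMC is to minimize (1) over the linear classifiers $l(z)=a^Tz+b$ with $a\ne0$. QMC is to minimize (1) over the quadratic classifiers $q(z)=z^TAz+2b^Tz+c$, where $A$ is any symmetric matrix. CMC is to minimize (2) over the open convex sets $S\subset\Re^n$. The three infima are denoted by $\alpha_1$, $\alpha_2$, and $\alpha_3$, respectively.*

## 3. The General Minimax Classification Problem

In this section, we retain a single feature of (1) and (2): the two error sets cover the whole space.

DEFINITION 3.1 *(GMC) A rule is a pair $(M_1,M_2)$ of Borel sets with $M_1\cup M_2=\Re^n$. Here $M_i$ is the set on which a sample of Class $i$ is counted as misclassified. The General Minimax Classification (GMC) problem is to minimize*

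$$\alpha(M_1,M_2)=\max_{i=1,2}\ \sup_{x\sim(\mu_i,\Sigma_i)}\Pr\{x\in M_i\}\tag{3}$$

*over all rules. The infimum is denoted by $\alpha_0$.*

The value (1) is that of the rule $(\{f\ge0\},\{f\le0\})$, and the value (2) is that of the rule $(\Re^n\setminus S,\mathrm{cl}(S))$. A linear classifier $l$ is a quadratic classifier with $A=O$, and it gives the same rule as the open half space $\{l<0\}$. Hence

$$\alpha_0\le\alpha_2\le\alpha_1\qquad\text{and}\qquad\alpha_0\le\alpha_3\le\alpha_1.\tag{4}$$

## 4. Relations between Four Problems

In this section, we prove the following two theorems. The first consists of Theorems 5.1 and 5.2 of [6]. The assumption $\mu_1\ne\mu_2$ made there is not needed.

THEOREM 4.1 *(Kitahara et al. [6]) We have $\alpha_1=\alpha_2=\alpha_3$. If $l$ is any optimal solution of LMC, then $l$ is optimal for QMC, and the half space $\{z\in\Re^n\mid l(z)<0\}$ is optimal for CMC.*

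THEOREM 4.2 *There is a linear classifier $l$ with $\alpha_l=\alpha_0$.*

We begin with Theorem 4.2, from which Theorem 4.1 follows at once. Let

$$d_i(z)=\|\Sigma_i^{-1/2}(z-\mu_i)\|$$

be the Mahalanobis distance from $z$ to the mean of Class $i$. We need to know how much probability a class can place on one point.

LEMMA 4.1 *For any $z\in\Re^n$ and $i\in\{1,2\}$,*

$$\sup_{x\sim(\mu_i,\Sigma_i)}\Pr\{x=z\}\ge\frac1{1+d_i(z)^2}.$$

PROOF. Put $u=\Sigma_i^{-1/2}(z-\mu_i)$. Take any $p$ with $0<p<1/(1+\|u\|^2)$, and let $t=p/(1-p)$. Then $t\|u\|^2<1$, so $I-tuu^T$ is positive definite. Let $y$ equal $u$ with probability $p$, and otherwise draw $y$ from the normal distribution with mean vector $-tu$ and covariance matrix $(I-tuu^T)/(1-p)$. Since $(1-p)t=p$, we have

$$\begin{aligned}
\mathrm E[y]&=pu-(1-p)tu=0,\\
\mathrm E[yy^T]&=puu^T+(1-p)t^2uu^T+I-tuu^T=I+(p+pt-t)uu^T=I.
\end{aligned}$$

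Thus $x=\mu_i+\Sigma_i^{1/2}y$ satisfies $x\sim(\mu_i,\Sigma_i)$ and $\Pr\{x=z\}\ge p$. Now let $p$ increase to $1/(1+\|u\|^2)$. □

PROOF OF THEOREM 4.2. Fix $z\in\Re^n$. Every rule has $z\in M_i$ for some $i$, and then its value (3) is at least $1/(1+d_i(z)^2)$ by Lemma 4.1. Therefore

$$\alpha_0\ge\frac1{1+\max\{d_1(z),d_2(z)\}^2}\qquad\text{for every }z\in\Re^n.\tag{5}$$

In particular, $\alpha_0>0$. If $\alpha_0=1$, every linear classifier has $\alpha_l=\alpha_0$. Otherwise, write $\alpha_0=1/(1+\kappa^2)$ with $\kappa>0$. Then (5) says that the two open ellipsoids

$$E_i=\{z\mid d_i(z)<\kappa\}=\{\mu_i+\Sigma_i^{1/2}u\mid \|u\|<\kappa\}\qquad(i=1,2)$$

are disjoint.

Any two nonempty disjoint convex sets in $\Re^n$ are separated by a hyperplane [1, Section 2.5.1]. That is, there is $l(z)=a^Tz+b$ with $a\ne0$ such that $l\le0$ on $E_1$ and $l\ge0$ on $E_2$. Put $\sigma_i=\|\Sigma_i^{1/2}a\|>0$, which is the standard deviation of $l(x)$ for $x\sim(\mu_i,\Sigma_i)$. Taking the supremum of $l$ over $E_1$ and its infimum over $E_2$, we obtain

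$$l(\mu_1)+\kappa\sigma_1\le0\le l(\mu_2)-\kappa\sigma_2.\tag{6}$$

For $x\sim(\mu_1,\Sigma_1)$ let $\xi=(l(x)-l(\mu_1))/\sigma_1$, and for $x\sim(\mu_2,\Sigma_2)$ let $\xi=(l(\mu_2)-l(x))/\sigma_2$. In either case $\xi$ has mean $0$ and variance $1$, and by (6) a misclassification of $x$, including a tie, implies $\xi\ge\kappa$. Markov's inequality applied to $(1+\kappa\xi)^2$ gives

$$\Pr\{\xi\ge\kappa\}\le\frac{\mathrm E[(1+\kappa\xi)^2]}{(1+\kappa^2)^2}=\frac1{1+\kappa^2}=\alpha_0.$$

Hence $\alpha_l\le\alpha_0$, and equality holds by the definition of $\alpha_0$. □

PROOF OF THEOREM 4.1. Theorem 4.2 gives $\alpha_1\le\alpha_0$, so the four values in (4) are equal. An optimal solution $l$ of LMC and its half space $\{l<0\}$ both have this common value. They are therefore optimal for QMC and CMC, respectively. □

## 5. Conclusion

We have proved the two main theorems of Kitahara et al. [6] by one elementary argument, without semidefinite programming, the Marshall–Olkin theorem, or the solution of LMC in [7]. The same argument shows that the optimal values are attained and that no classification by Borel sets improves on a hyperplane.

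The conclusion does not extend to randomized classifiers. Tossing a fair coin has error probability $1/2$ in each class, whereas (5) with $z=\mu_2$ gives $\alpha_0>1/2$ whenever $d_1(\mu_2)<1$.
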